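# How Far Can a Self-Calibrated Convex Loss Regularize?

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized exponential loss (PENEX) of Kladny, Schölkopf and Muehlebach is convex and *self-calibrated*: a fixed-temperature softmax of its optimal logits returns the true class probabilities. It nevertheless restrains overconfidence. We determine how much restraint is possible.

Our test case is a linear head trained on $2K$ points within distance $\tau$ of the vertices of a simplex, where cross-entropy diverges. As $\tau\to0$, PENEX with sensitivity $\alpha$ fits log-odds of $(2+2\alpha+o(1))\log(1/\tau)$. A hinged variant lowers the constant to $1$. We prove that, as an upper limit in $\tau$, the constant $1$ is optimal among all class-symmetric, self-calibrated convex losses with unique optimal logits, and that $2$ is optimal among the smooth ones. An example shows that the upper limit cannot be replaced by a lower limit. If such a loss also bounds the true-class logit, the lower bounds extend to every training set and every network with a linear output layer, with $\tau$ replaced by the spread of the true-class logits.

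In a second respect, PENEX cannot be improved. For linear heads, whenever the near-minimizers of some self-calibrated convex loss have bounded log-odds, so do those of PENEX.

## 1 Introduction

A classifier trained with cross-entropy on separable data becomes arbitrarily confident. The usual loss-based remedy, label smoothing (Szegedy et al., 2016), moves the target probabilities away from zero and one. Its softmax output is then biased even with unlimited data and capacity.

Kladny et al. (2025) take another route. For logits $u\in\mathbb R^K$ and a label $y$, their loss is

$$\ell_{\mathrm{PENEX}}(u,y)=e^{-\alpha u_y}+\rho\sum_{j=1}^K e^{u_j},\qquad \alpha,\rho>0 .$$

They prove that its optimal logits are unique and recover the class probabilities after multiplication by $1+\alpha$. They also report that its validation performance does not deteriorate during long training, and that its advantage disappears on ImageNet. This suggests that a loss can regularize through its shape alone. We ask how strong the effect can be when the two exponentials are replaced by an arbitrary self-calibrated convex loss.

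The difficulty comes from the feature that distinguishes PENEX from multi-class AdaBoost, namely that the logits need not sum to zero. Self-calibration describes a loss only along a hypersurface of optimal logits. A model of limited capacity operates off this hypersurface, where the loss can be designed with considerable freedom.

Our contributions are the following.

- **An optimal constant.** On a nearly collapsed training set, we prove a logarithmic lower bound on confidence, along a sequence of scales, for every class-symmetric convex loss with the uniqueness and calibration properties of PENEX (Thm. 2.1). A hinged loss attains it, and PENEX misses it by the factor $2(1+\alpha)$ (Prop. 2.2).
- **The range of the bound.** A specially built loss evades the bound at exceptional scales (Prop. 2.3). For losses that also bound the true-class logit, it holds at all small scales and for arbitrary networks with a linear output layer (Thm. 2.4).
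- **An exact optimality property of PENEX.** For linear heads, no self-calibrated convex loss stays bounded on a training set on which PENEX does not (Thm. 2.5). This yields sharp sample-size bounds for features with a density (Cor. 2.6).
- **A price.** A convex loss that stays bounded on even one separable training set is inconsistent for some well-specified softmax model (Prop. 2.7).

**Overview.** Sec. 2 states the results, Sec. 3 covers earlier work, and Sec. 4 discusses limitations. All proofs are in App. A.

## 2 Limits of Self-Calibrated Regularization

Let $K\ge2$. Throughout, a *loss* assigns to each class $y$ a **convex** function $\ell(\cdot,y):\mathbb R^K\to[0,\infty)$. It comes with a constant $T>0$. The logits $u$ predict $\mathrm{softmax}(Tu)$, so $T(u_y-u_j)$ is the log-odds of $y$ against $j$. We call a loss

- *self-calibrated* if, for every probability vector $p$ with positive entries, $\sum_y p_y\ell(\cdot,y)$ has a minimizer and every minimizer predicts $p$;
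- *regular* if it is self-calibrated, these minimizers are unique, and it is invariant under relabeling the classes;
- *smooth* if $\nabla\ell(\cdot,y)$ exists and is Lipschitz on each sublevel set of $\ell(\cdot,y)$;
- a *barrier loss* if $u_y$ is bounded on each sublevel set of $\ell(\cdot,y)$.

PENEX has all four properties, with $T=1+\alpha$.

Given a training set $(x_i,y_i)_{i\le n}$, let $L(f)$ be the mean training loss of a logit function $f$. A *linear head* is an affine $f$. We measure confidence by the mean log-odds against a wrong class:

$$\mathrm{conf}(f)=\frac{T}{n(K-1)}\sum_{i=1}^n\sum_{j\ne y_i}\big(f^{(y_i)}(x_i)-f^{(j)}(x_i)\big).$$

If each label is replaced with probability $\eta$ by a uniformly chosen other class, the expected cross-entropy at the training inputs grows by exactly $\eta\,\mathrm{conf}(f)$.

### 2.1 The Optimal Constant

Let $\mu_y=e_y-\mathbf 1/K$. For $0<\tau\le1/2$, the training set $\mathcal D_\tau$ contains the two points $(1\pm\tau)\mu_y$ with label $y$, for each $y$. It is a minimal model of last-layer features close to neural collapse (Papyan et al., 2020). Let $C_\ell(\tau)$ be the infimum of $\mathrm{conf}(f)$ over linear heads that minimize $L$ on $\mathcal D_\tau$, with $C_\ell(\tau)=\infty$ if there are none.

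**Theorem 2.1 (Logarithmic Lower Bound).** *Every regular loss satisfies*

$$\limsup_{\tau\to0}\frac{C_\ell(\tau)}{\log(1/\tau)}\ \ge\ 1 .$$

*If the loss is also smooth, the upper limit is at least $2$.*

The proof is in App. A.2. Calibration forces a gain of about $e^{-t}$ for raising the log-odds to $t$, while the spread of the data costs about $\tau t$, or $(\tau t)^2$ for a smooth loss. The main work is to show that the model cannot avoid this trade-off by moving the common offset of its logits.

Both constants are attained. Consider

$$\ell_{\mathrm P}(u,y)=-u_y+\sum_j e^{u_j}-1,\qquad\quad \ell_{\mathrm H}(u,y)=-u_y+2\Big(\sum_j e^{u_j}-1\Big)_+ .$$

The first is the classical Poisson loss (Baker, 1994), a rescaled limit of PENEX as $\alpha=\rho\to0$. The second puts a hinge on its penalty. Both dominate cross-entropy, with equality exactly when $\sum_je^{u_j}=1$. Hence both have the unique optimal logits $\log p$, and they are regular with $T=1$. Both are barrier losses, and $\ell_{\mathrm P}$ is smooth.

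**Proposition 2.2 (Exact Constants).** *The ratio $C_\ell(\tau)/\log(1/\tau)$ has the following limits as $\tau\to0$.*

| Loss | Limit |
|---|---|
| cross-entropy | $\infty$ (no minimizer) |
| PENEX, any fixed $\alpha,\rho$ | $2(1+\alpha)$ |
| Poisson loss $\ell_{\mathrm P}$ | $2$ |
| hinged loss $\ell_{\mathrm H}$ | $1$ |

The proof is in App. A.5. The largest possible improvement on PENEX that holds for all small $\tau$ is therefore a factor $2(1+\alpha)$. Exceeding the factor $1+\alpha$ requires giving up smoothness.

The upper limit in Thm. 2.1 cannot be replaced by a lower limit.

**Proposition 2.3 (Exceptional Scales).** *Let $K=2$, and let $\omega(\tau)\to\infty$ arbitrarily slowly as $\tau\to0$. There are a regular loss and a sequence $\tau_k\to0$ with $C_\ell(\tau_k)\le\omega(\tau_k)$.*

The construction is in App. A.3.

### 2.2 Arbitrary Networks

Let $\mathcal F$ be any class of logit functions that is closed under $f\mapsto tf+s\mathbf 1$ for $t\ge0$ and $s\in\mathbb R$. Every architecture that ends in a linear layer with a bias qualifies. Define the *spread* of a training set as

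$$\sigma=\inf\Big\{\max_i|g^{(y_i)}(x_i)|\ :\ g\in\mathcal F,\ \ g^{(j)}(x_i)\le-1\text{ for all }i\text{ and }j\ne y_i\Big\}.$$

It measures how much the true-class logits must vary per unit of separation. Augmented copies of an example count as training points.

**Theorem 2.4 (Barrier Losses).** *Let $0<\sigma<1$, and let $f\in\mathcal F$ satisfy $L(f)\le\inf_{\mathcal F}L+\sigma^2$. The following hold as $\sigma\to0$.*

*(a) For a regular barrier loss, $\mathrm{conf}(f)\ge(1-o(1))\log(1/\sigma)$. If the loss is also smooth, $\mathrm{conf}(f)\ge(2-o(1))\log(1/\sigma)$. The $o(1)$ terms are uniform over $\mathcal F$, $n$ and the training set.*

*(b) For PENEX, $\ell_{\mathrm P}$ and $\ell_{\mathrm H}$, with $n$ fixed, the smallest training log-odds of a true class against a wrong class is $(c+o(1))\log(1/\sigma)$, where $c=2(1+\alpha)$, $2$ and $1$, respectively.*

The proof is in App. A.4. Part (b) identifies the margin that PENEX produces on such data. Cross-entropy sends the margin to infinity as soon as $\sigma<1$.

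### 2.3 When the Fit Stays Bounded

We return to linear heads, now on arbitrary features $x_i\in\mathbb R^d$. A loss is *stable* on a training set if, for some $\varepsilon>0$, the heads within $\varepsilon$ of the optimal loss have bounded log-odds at each $x\in\mathbb R^d$.

A class $j$ is *flat* if some nonzero affine function vanishes on all training points of class $j$ and is nonnegative on the others. We call such a function a *witness*. If the features affinely span $\mathbb R^d$, flatness means that the class lies in a proper face of their convex hull.

**Theorem 2.5 (Maximal Stability).** *For every training set and all $\alpha,\rho>0$, the following are equivalent:*

1. *Some self-calibrated loss is stable.*
2. *PENEX is stable.*
3. *No class is flat.*

The proof is in App. A.6. It needs no symmetry, uniqueness or smoothness. Face counts of polytopes now give bounds for all self-calibrated losses at once.

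**Corollary 2.6 (Sample Size).** *Draw $n$ i.i.d. examples whose features have a density on $\mathbb R^d$. Let the class probabilities be fixed with minimum $\pi>0$, and let $d/n\to\kappa\in(0,1)$. With probability tending to one:*

*(a) If $\kappa>(1+\pi)/2$, every self-calibrated loss is unstable and has near-minimizers with arbitrarily large test cross-entropy.*

*(b) If $\kappa<\pi$, PENEX is stable.*

*(c) If the labels are independent of the features and $\kappa<2\pi/(1+\pi)$, PENEX is stable.*

*None of the three constants can be improved.*

The proof is in App. A.7. For fair coin-flip labels, cross-entropy loses stability at $d/n=1/2$ (Cover, 1965). PENEX keeps it below $2/3$, and no self-calibrated loss keeps it above $3/4$.

Stability on separable data has a cost when data are plentiful.

**Proposition 2.7 (Price of Stability).** *Let $x\sim\mathcal N(0,I_K)$ and $y\sim\mathrm{softmax}(tx)$. Suppose that, for every $t>0$, the population risk of a loss over linear heads has a minimizer that predicts the true probabilities. Then the loss is unstable on every linearly separable training set.*

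The proof is in App. A.8.

## 3 Related Work

**Proper Losses.** Reid and Williamson (2010) and Williamson et al. (2016) study when a proper loss composed with an invertible link is convex. Our losses may also depend on the offset of the logits, which the softmax discards. Bartlett and Tewari (2007) relate the ability of a binary margin loss to estimate probabilities to the sparseness of its solutions. Lemma A.2 expresses a similar tension between calibration and a flat tail in quantitative form.

**Logit Penalties.** Beck et al. (2026) show that convex logit penalties cluster the logits around finite targets and can move the interpolation threshold. Those penalties bias the softmax output, so they lie outside the class studied here.

**Separation.** The existence of the logistic estimator is characterized by Albert and Anderson (1984), and its Gaussian phase transition is located by Candès and Sur (2020). Koriyama and Bellec (2025) extend the transition to other scalar losses, including the Poisson loss. Flatness is the known obstruction in Poisson regression (Santos Silva and Tenreyro, 2010). The new part of Thm. 2.5 is that it obstructs every self-calibrated loss.

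**Random Polytopes.** The geometry behind Cor. 2.6 is not ours. Part (a) and its extremal example adapt Leroux (2023), who builds on Wagner and Welzl (2001). Part (c) rests on the upper bound theorem of McMullen (1970).

## 4 Discussion & Limitations

**Confidence and Accuracy.** Our results concern the size of the fitted log-odds. They do not show that the hinged loss classifies better than PENEX, and we have run no experiments. The constants are asymptotic.

**Training Set Size.** Kladny et al. ask whether the weakness of PENEX on large data sets can be removed. Prop. 2.7 gives one obstruction: for linear heads, a fixed convex loss cannot combine stability on separable data with consistency. It does not restrict losses that change with $n$, or penalties that couple the examples, such as that of Firth (1993).

**Scope.** Convexity in the logits is essential to our proofs. We study minimizers and near-minimizers, so the additional effects of early stopping and weight decay are not covered.

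## 5 Conclusion

For linear heads, PENEX stays bounded on every training set on which any self-calibrated convex loss does. On the nearly collapsed data $\mathcal D_\tau$, its confidence can be reduced by the factor $2(1+\alpha)$ with a simple hinged loss. No regular loss achieves a larger factor at all small scales.

# Appendix

## A Proofs

When treating a general loss, we rescale the logits so that $T=1$. We write $C_0=\sum_y\ell(0,y)$, and we set $q=2$ if the loss is smooth and $q=1$ otherwise.

### A.1 Two Lemmata

**Lemma A.1.** *Let $\ell$ be self-calibrated and fix a class $j$. For every $t\ge0$ there is a vector $u^t=o_t\mathbf 1-te_j$ with $\ell(u^t,y)\le C_0$ for all $y\ne j$.*

*If $\ell$ is regular, there is $b\in\mathbb R$ such that $\ell(\cdot,y)$ is nonincreasing in the direction $b\mathbf 1-e_j$ for all pairs $y\ne j$. For a regular barrier loss, one can take $b=0$.*

*Proof.* Let $u^t$ minimize $\sum_{y\ne j}\ell(\cdot,y)+e^{-t}\ell(\cdot,j)$. Self-calibration gives its form, and comparison with $u=0$ gives the bound.

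We use the following fact. Let a finite convex function be bounded above along $v_k$, where $v_k/t_k\to r$ and $t_k\to\infty$. Then it is nonincreasing in the direction $r$ from every point $u$. Indeed, apply convexity to $(1-\lambda/t_k)u+(\lambda/t_k)v_k$, which tends to $u+\lambda r$.

Let $\ell$ be regular. If $o_t/t$ were unbounded as $t\to\infty$, then $\ell(\cdot,y)$ would be nonincreasing along one of $\pm\mathbf 1$ for $y\ne j$, and by symmetry for all $y$. This contradicts uniqueness. Hence $o_t/t$ has a finite limit point $b$, and symmetry makes the same $b$ work for every $j$. For a barrier loss, $o_t$ is bounded, so $b=0$. ∎

For a regular loss, put $r=\sum_{j\ne1}(b\mathbf 1-e_j)$ and define two convex functions on the plane:

$$A(s,t)=\ell(s\mathbf 1+tr,1),\qquad B(s,t)=\sum_{j\ne1}\ell(s\mathbf 1+tr,j).$$

Here $t$ is the log-odds of class 1 against each other class, and **$A$ is nonincreasing in $t$**.

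By regularity, $A+e^{-t}B$ has a unique minimizer, which has the form $c(t)=(a(t),t)$. As the unique minimizer of a continuously varying finite convex function, $c(t)$ is continuous in $t$. Comparison with the origin gives $A(c(t))\le C_0$ for $t\ge0$.

**Lemma A.2.** *Let $\ell$ be regular, $S>0$ and $\delta\in(0,1)$.*

*(i) As $t\to\infty$, $A(c(t))\to\inf A$. The infimum is not attained.*

*(ii) (Gain.) For all sufficiently large $t$, every point $z=\lambda c(t)+(1-\lambda)(s',0)$ with $0\le\lambda\le1-\delta$ and $|s'|\le S$ satisfies*

$$A(z)\ge A(c(t))+e^{-t}.$$

*(iii) (Cost.) There is a constant $C$ such that, for $|s|\le S$, $t\ge0$ and $|h|\le1$,*

$$A(s+h,t)+A(s-h,t)-2A(s,t)\le C|h|^q.$$

*Proof.* For every $z$, the optimality of $c(t)$ gives

$$A(z)-A(c(t))\ \ge\ e^{-t}\big(B(c(t))-B(z)\big).\tag{1}$$

(i) Since $B\ge0$, inequality (1) implies $A(c(t))\to\inf A$. The convex function $A+B$ has a unique minimizer and is therefore coercive. As $A(c(t))$ is bounded, $B(c(t))\to\infty$. By (1), every fixed $z$ then satisfies $A(z)>A(c(t))$ for large $t$.

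(ii) Convexity gives

$$B(z)\le(1-\delta)B(c(t))+\max_{|s'|\le S}B(s',0).$$

For large $t$ this is at most $B(c(t))-1$. Now apply (1).

(iii) By monotonicity, $A(s',t)\le C_1:=\max_{|v|\le S+1}A(v,0)$ whenever $|s'|\le S+1$ and $t\ge0$. Convexity and $A\ge0$ yield $A(s\pm h,t)\le A(s,t)+C_1|h|$, which settles $q=1$. If $\ell$ is smooth, its gradient is Lipschitz on the sublevel set at height $C_1$, which settles $q=2$. ∎

### A.2 Proof for Thm. 2.1

Average a linear head over simultaneous permutations of the classes and the input coordinates. This preserves its confidence on $\mathcal D_\tau$ and does not increase its loss.

Write $r=\mu_1+\beta\mathbf 1$. On $\mathcal D_\tau$, the averaged heads are exactly the maps $x\mapsto(s+\beta t)\mathbf 1+tx$. Such a head has confidence $t$ and loss

$$R_\tau(s,t)=\tfrac12A\big(s-\beta\tau t,(1+\tau)t\big)+\tfrac12A\big(s+\beta\tau t,(1-\tau)t\big)\ \ge\ A(s,t).$$

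Suppose the theorem fails. Then there is $\delta\in(0,1)$ such that, for all small $\tau$, the function $R_\tau$ has a minimizer $z_\tau=(s_\tau,t_\tau)$ with

$$t_\tau\le(1-\delta)t^*,\qquad t^*:=(1-\delta)q\log(1/\tau).$$

**Step 1: $t_\tau\ge0$ for small $\tau$.** For fixed $z$, we have $A(z_\tau)\le R_\tau(z_\tau)\le R_\tau(z)\to A(z)$. Hence $A(z_\tau)\to\inf A$. On the other hand, for $t\le0$, monotonicity and class symmetry give

$$A(s,t)\ge A(s,0)=\tfrac1K(A+B)(s,0)\ge\tfrac1K(A+B)(c(0))=A(c(0))>\inf A .$$

**Step 2: all points as good as $z_\tau$ lie in a thin wedge.** We claim that

$$A(s,t)\le A(z_\tau)\quad\Longrightarrow\quad|s-s_\tau|\le4|\beta|\tau\max(t,t_\tau).\tag{2}$$

First let $A(s,t)<A(z_\tau)$, and suppose the conclusion fails. Put $M=\max(t,t_\tau)\ge0$ and $\bar s=(s+s_\tau)/2$.

The two arguments of $A$ in $R_\tau(\bar s,2M)$ have first coordinates $\bar s\mp2\beta\tau M$, which lie between $s$ and $s_\tau$. Their second coordinates are at least $M$. They therefore lie above two points of the segment from $(s,t)$ to $z_\tau$, and these two points are symmetric about its midpoint. Monotonicity and convexity give

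$$R_\tau(\bar s,2M)\le\tfrac12\big(A(s,t)+A(z_\tau)\big)<A(z_\tau)\le R_\tau(z_\tau),$$

a contradiction.

Since $\inf A$ is not attained, convexity shows that a point with $A(s,t)=A(z_\tau)$ is a limit of points with smaller values. This proves (2) in general.

**Step 3: the offsets stay bounded.** Apply (2) at whichever of $z_\tau$ and $z_{\tau/2}$ has the larger value of $A$. It gives

$$|s_\tau-s_{\tau/2}|=O\big(\tau\log(1/\tau)\big),$$

which is summable along $\tau=2^{-k}$. From now on $\tau$ is a sufficiently small number of this form, so $|s_\tau|\le S$ for a constant $S$.

**Step 4: the calibrated point $c(t^*)$ is better than $z_\tau$.** Let $t\ge t^*$ satisfy $A(c(t))\le A(z_\tau)$. By (2), $|a(t)-s_\tau|\le4|\beta|\tau t$. With $\lambda=t_\tau/t\in[0,1-\delta]$, write $z_\tau=\lambda c(t)+(1-\lambda)(s',0)$. Then

$$|s'-s_\tau|=\frac{\lambda}{1-\lambda}\,|a(t)-s_\tau|\le\frac{4|\beta|\tau t_\tau}{\delta}\le1 .$$

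Lemma A.2(ii), applied with $S+1$, gives $A(c(t))\le A(z_\tau)-e^{-t}$.

It follows that the continuous function $t\mapsto A(c(t))-A(z_\tau)$ has no zero on $[t^*,\infty)$. By Lemma A.2(i), it is negative for large $t$, so it is negative at $t^*$. The preceding paragraph therefore applies to $t=t^*$ and yields

$$A(c(t^*))\le A(z_\tau)-\tau^{(1-\delta)q},\qquad|a(t^*)|\le S+1 .$$

**Step 5: the gain exceeds the cost.** Put $h=2\beta\tau t^*$. By monotonicity and Lemma A.2(iii),

$$R_\tau\big(a(t^*),2t^*\big)\le\tfrac12\sum_\pm A\big(a(t^*)\pm h,t^*\big)\le A(z_\tau)-\tau^{(1-\delta)q}+O\big((\tau\log(1/\tau))^q\big).$$

For small $\tau$, this is less than $A(z_\tau)\le R_\tau(z_\tau)$, contradicting the optimality of $z_\tau$. ∎

### A.3 Proof for Prop. 2.3

**Construction.** Put $m_1=1$. Given $m_k$, choose $\tau_k\le1/(2m_k)$, smaller than all earlier choices, such that $\omega(\tau_k)\ge8m_k$. Then put $m_{k+1}=m_k+8/\tau_k$.

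Let $w$ be the concave piecewise linear function with $w(m)=m$ for $m\le1$ and $w(m_k)=k$ for all $k$. Its slope immediately after $m_k$ is $\tau_k/8$.

Choose $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and a continuous derivative $\psi'\in(0,1]$ such that

$$\psi'(v)\to0\ \text{ as }v\to\infty,\qquad\psi'\ge\frac1{k-1}\ \text{ on }[0,4k/\tau_k]\ \text{ for all }k\ge2 .$$

For $u\in\mathbb R^2$, write $m=u_1-u_2$ and $\bar u=(u_2,u_1)$. For $v\ge0$, define the affine functions

$$D_v(u)=v-m-\psi(v)u_1,\qquad Q_v=e^{-v}(1+D_v),\qquad P_v=e^{v}(1-D_v).$$

The loss is

$$\ell(u,1)=\sup_{v\ge0}\max\{Q_v(u),P_v(\bar u)\}+\big(u_1-w(m)\big)_+,\qquad\ell(u,2)=\ell(\bar u,1).$$

It is convex and class-symmetric. Since $\psi(v)=o(v)$, we have $Q_v\to0$ and $P_v\to-\infty$ pointwise, so it is finite and nonnegative.

**Regularity with $T=2$.** On the curve $\max(u_1,u_2)=0$, the penalty term vanishes. We check that $\ell(u,1)\le e^{-m}$ there.

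- Since $u_2\le0$, we have $P_v(\bar u)\le e^v(1-v-m)\le e^{-m}$.
- If $u_1=0$, then $Q_v(u)=e^{-v}(1+v-m)\le e^{-m}$.
- If $u_2=0$, then $u_1=m\le0$ and $Q_v(u)\le e^{-v}(1+v)(1+|m|)\le e^{-m}$.

Now consider class odds $e^{2v}$ with $v\ge0$. The remaining odds follow by symmetry. For all $u$,

$$e^v\ell(u,1)+e^{-v}\ell(u,2)\ \ge\ e^vQ_v(u)+e^{-v}P_v(u)=2,$$

and equality holds at $u=(0,-v)$.

Equality at a point $u$ forces $v$ to maximize both $Q_\bullet(u)$ and $P_\bullet(u)$. Their derivatives in $v$ are

$$-e^{-v}\big(D_v+\psi'(v)u_1\big)\qquad\text{and}\qquad-e^{v}\big(D_v-\psi'(v)u_1\big).\tag{3}$$

For $v>0$ both vanish, so $u_1=0$ and $m=v$. For $v=0$ both are nonpositive, so $-m\ge|u_1|$. In that case $\bar u$ is also a minimizer, so $m\ge|u_2|$, and hence $u=0$. Thus the minimizer is unique and calibrated.

**A good head.** Fix $k\ge2$ and $\tau=\tau_k$. As in App. A.2, it suffices to consider averaged heads. On the two points of class 1, such a head has

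$$(u_1,m)=\big(s,(1+\tau)t\big)\quad\text{(outer)},\qquad(u_1,m)=\big(s-\tau t,(1-\tau)t\big)\quad\text{(inner)},$$

for free parameters $s$ and $t$. Its confidence is $2t$.

Take $(s,t)=(k,m_k)$. Since $w$ has slope at most one, the penalty vanishes at both points. Both have $m\ge1$ and $u_2\le0$, so $P_v(\bar u)\le0$. Each $Q_v$ is smaller at the outer point than at the inner one.

At the inner point, $Q_v$ is positive for large $v$ and tends to zero. It therefore has a maximum $\varepsilon>0$, attained at some $v_*$, and the head has loss at most $\varepsilon$.

At this point $u_1\ge k-1$, so $Q_v\le0$ for $v\le4k/\tau$. Hence $v_*>4k/\tau$, and $\psi_*:=\psi(v_*)\ge4/\tau$. By (3), $D_{v_*}=-\psi'(v_*)u_1\le0$. This gives $\varepsilon\le e^{-v_*}$ and $2\psi_*\varepsilon\le2v_*e^{-v_*}\le1$.

**More confident heads are worse.** Suppose a head with $t\ge4m_k$ has loss at most $\varepsilon$. Each of the two points then has loss at most $2\varepsilon$. The penalty at the outer point gives

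$$s\le w\big((1+\tau)t\big)+2\varepsilon\le k+\tau t/4+2\varepsilon .$$

At the inner point, therefore,

$$m+\psi_*u_1\le t+\psi_*(k-3\tau t/4)+1 .$$

For the good head, the same quantity is at least $\psi_*(k-\tau t/4)$. The difference is at least $\psi_*\tau t/2-t-1\ge t-1\ge3$. Consequently $Q_{v_*}\ge\varepsilon+3e^{-v_*}>2\varepsilon$ at the inner point, a contradiction.

Thus $t<4m_k$ for all heads with loss at most $\varepsilon$. On this set of heads, $Q_0$ bounds $t$ from below, the penalty bounds $s$ from above, and $Q_1$ bounds $s$ from below. A minimizer therefore exists, and its confidence is less than $8m_k\le\omega(\tau_k)$. ∎

### A.4 Proof for Thm. 2.4

Choose $g\in\mathcal F$ whose true-class training logits lie in $[-2\sigma,2\sigma]$ and whose other training logits are at most $-1$.

**Part (a).** Here $b=0$, so the first argument of $A$ is the true-class logit. Let $S$ bound its absolute value on $\{\ell(\cdot,1)\le C_0+1\}$. Then $|a(t)|\le S$ for $t\ge0$.

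Fix $\delta\in(0,1)$, put $t=(1-\delta)q\log(1/\sigma)$, and suppose that $\mathrm{conf}(f)\le(1-\delta)t$. Relabel each example so that its class is 1, and average the logits over the examples and over permutations of the other classes. Jensen's inequality and monotonicity give, for some $s$,

$$L(f)\ge A\big(s,\mathrm{conf}(f)\big)\ge A\big(s,(1-\delta)t\big).$$

If $|s|>S$, the right-hand side exceeds $C_0+1$. Otherwise $(s,(1-\delta)t)=(1-\delta)c(t)+\delta(s',0)$ with $|s'|\le2S/\delta$, and Lemma A.2(ii) applies. In both cases, for small $\sigma$,

$$L(f)\ge A(c(t))+\sigma^{(1-\delta)q}.\tag{4}$$

Let $s_*$ minimize $A(\cdot,t)$. By the barrier property it exists, and $|s_*|\le S$. On each example, the function $s_*\mathbf 1+2tg\in\mathcal F$ has true-class logit $s_*+h$ with $|h|\le4\sigma t\le1\le t$. Its other logits are at most $s_*-2t\le s_*+h-t$.

By Lemma A.1, its loss on that example is at most $A(s_*+h,t)$. Since $A(s_*-h,t)\ge A(s_*,t)$, Lemma A.2(iii) gives

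$$\inf_{\mathcal F}L\le A(s_*,t)+C(4\sigma t)^q\le A(c(t))+C(4\sigma t)^q .$$

Together with (4), this contradicts $L(f)\le\inf_{\mathcal F}L+\sigma^2$ once $\sigma$ is below a threshold that depends only on $\ell$ and $\delta$. Hence $\mathrm{conf}(f)>(1-\delta)^2q\log(1/\sigma)$.

**Part (b).** We use the original, unrescaled logits, and constants may now depend on $n$. For PENEX, a common shift of the logits and a constant factor reduce matters to $\rho=\alpha$. We then subtract $1+\alpha$. The optimality gap remains $O(\sigma^2)$.

Each of the three losses now satisfies

$$\phi(u_y)\le\ell(u,y)\le\phi(u_y)+C\sum_{j\ne y}e^{u_j},\tag{5}$$

where $\phi(s)$ is, respectively,

$$e^{-\alpha s}+\alpha e^s-1-\alpha,\qquad e^s-1-s,\qquad2(e^s-1)_+-s .$$

Each $\phi$ is convex, vanishes only at $0$, and is of order $|s|^q$ on $[-1,1]$, with $q=2,2,1$. Moreover, $\ell(u,y)\ge c'\min(1,e^{u_j})$ for some $c'>0$ whenever $j\ne y$ and $|u_y|\le1$. For $\ell_{\mathrm H}$, this holds because it dominates cross-entropy.

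Comparison with $q\log(1/\sigma)\,g$ gives $L(f)=O(\sigma^q\log^q(1/\sigma))$. Thus all true-class training logits tend to zero, and

$$M:=-\max_i\max_{j\ne y_i}f^{(j)}(x_i)\ \ge\ (q-o(1))\log(1/\sigma).$$

For the reverse inequality, let $\Phi$ be the mean of $\phi(f^{(y_i)}(x_i))$. The function $f/M$ is admissible in the definition of $\sigma$, so $\Phi\ge c''(\sigma M)^q$ for some $c''>0$.

Now compare $f$ with $(1-1/M)f$. By (5) and the convexity of $\phi$,

$$\Phi\le L(f)\le(1-1/M)\Phi+O(e^{-M})+O(\sigma^2).$$

Hence $\sigma^qM^{q-1}=O(e^{-M}+\sigma^2)$. For both values of $q$ we have $\sigma^2=o(\sigma^qM^{q-1})$, so $M\le q\log(1/\sigma)+O(1)$. The smallest log-odds equals $T(M+o(1))$, which proves the claim. ∎

### A.5 Proof for Prop. 2.2

The set $\mathcal D_\tau$ is linearly separable, so cross-entropy has no minimizer.

For linear heads, its spread satisfies $\tau/3\le\sigma\le2\tau$. The upper bound follows from

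$$g(x)=\frac{x-(1-1/K)\mathbf 1}{1-\tau}.$$

For the lower bound, take an admissible $g$ whose true-class logits are at most $\sigma'<1$ in absolute value. Averaging over permutations preserves these conditions and gives $g(x)=s\mathbf 1+tx$ with $t\ge1-\sigma'$. The two true-class logits of a class differ by $2\tau t(1-1/K)\ge\tau t$. Hence $2\sigma'\ge\tau(1-\sigma')$, and so $\sigma'\ge\tau/3$.

For a barrier loss, these two logits are bounded on sublevel sets of $L$. This bounds $(s,t)$, so minimizers exist. The average of a minimizer is a minimizer with the same confidence, and its smallest log-odds is $1-\tau$ times that confidence. Thm. 2.4(b) completes the proof. ∎

### A.6 Proof for Thm. 2.5

We first record a consequence of convexity.

**Mixing.** Let $h_t$ be heads with $L(h_t)\le C$, and let $f$ be within $\varepsilon/2$ of the optimal loss. For a fixed $\lambda\in(0,1)$ with $\lambda C\le\varepsilon/2$, every head $(1-\lambda)f+\lambda h_t$ is within $\varepsilon$ of the optimal loss. Therefore any family with bounded loss and unbounded log-odds at some point proves instability.

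**(1) ⇒ (3).** Suppose class $j$ is flat. Scale its witness so that $0\le g(x_i)\le1$ for all $i$, and put $h_t(x)=g(x)u^t$, with $u^t$ from Lemma A.1.

On class $j$, the loss of $h_t$ is $\ell(0,j)\le C_0$. On every other example it is at most $C_0$, by convexity on the segment from $0$ to $u^t$. The log-odds of class $j$ at $x$ equal $-tg(x)$, which is unbounded wherever $g(x)\ne0$. So every self-calibrated loss is unstable.

**(3) ⇒ (2).** With $c=\min(\alpha^2,\rho)/2$,

$$\ell_{\mathrm{PENEX}}(u,y)\ge c\Big(u_y^2+\sum_{j\ne y}(u_j)_+^2\Big).$$

The training mean of the right-hand side is continuous and homogeneous of degree two in the coefficients of the head. If it vanishes, each $-f^{(j)}$ is either zero or a witness. Under (3), it is therefore positive on the unit sphere of coefficients, and the sublevel sets of $L$ are bounded.

**(2) ⇒ (1)** holds because PENEX is self-calibrated. ∎

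### A.7 Proof for Cor. 2.6

We use two published results.

- **Wagner and Welzl (2001, Cor. 3.7).** For $N$ i.i.d. points with a density on $\mathbb R^s$, the origin lies outside their convex hull with probability at least $\mathbb P(\mathrm{Bin}(N-1,\frac12)<s)$. Equality holds for laws symmetric about the origin.
- **McMullen (1970); see Ziegler (1995, Ch. 8).** Let a simplicial $d$-polytope have at most $n$ vertices, and let $F_k$ count its proper faces with $k$ vertices, with $F_0=1$. Define $h_i$ by $\sum_ih_ip^i=\sum_kF_kp^k(1-p)^{d-k}$. Then $0\le h_i=h_{d-i}\le\binom{n-d-1+i}{i}$ for $i\le d/2$. The cyclic polytope on $n$ vertices attains the upper bounds.

Almost surely, the features are in general position.

**Part (a).** Let class $j$ have probability $\pi$. Condition on the labels and on its $k=(\pi+o(1))n$ points, and project along their affine hull, sending that hull to the origin. The other $n-k$ points are i.i.d. with a density on $\mathbb R^{d-k+1}$. Since $\kappa-\pi>(1-\pi)/2$, their convex hull misses the origin with probability tending to one. A separating functional gives a witness $g$.

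Almost surely, each training point of class $j$ is interior to the convex hull of the support of that class. Since $g$ is nonconstant and vanishes at such a point, $\mathbb P(y=j,\ g(x)>0)>0$. On this event, the mixed heads of App. A.6 give class $j$ a probability tending to zero. By Fatou's lemma, their test cross-entropy diverges.

*Sharpness.* Let the labels be independent of the features. Draw each feature from $\mathcal N(0,\zeta^2I)$ with probability $n^{-1/2}$, and from $\mathcal N(0,I)$ otherwise.

At $\zeta=0$, with high probability each class contains the origin, so every witness is linear. Consider a class of probability $p$ with $k=(p+o(1))n$ nonzero points. If $k\ge d$, it has no witness. Otherwise, the equality case above shows that it has one with probability $\mathbb P(\mathrm{Bin}(N-1,\frac12)<d-k)$, where $N=(1-p+o(1))n$. This tends to zero if $\kappa<(1+\pi)/2$.

Having no flat class is an open condition, by compactness of the set of normalized affine functions. The conclusion therefore persists for sufficiently small $\zeta=\zeta_n>0$.

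**Part (b).** With high probability, every class has at least $d+1$ points. Only the zero affine function vanishes on them.

*Sharpness.* Let $\kappa>\pi$. Take $x=(\zeta\xi,\xi')$ on a class $j$ of probability $\pi$, and $x=(1+\zeta\xi,\xi')$ on the other classes, where $(\xi,\xi')\sim\mathcal N(0,I_d)$.

With high probability, class $j$ has at most $d$ points, so some affine function $h(\xi')$ interpolates $\xi$ on them. For sufficiently small $\zeta=\zeta_n>0$, the function $x_1-\zeta h(\xi')$ is a witness with high probability.

**Part (c).** The convex hull of the features is simplicial. A class is therefore flat exactly when its points form the vertex set of a proper face, possibly empty. Given the features, this happens for a class of probability $p$ with probability

$$\sum_kF_kp^k(1-p)^{n-k}=(1-p)^{n-d}\sum_ih_ip^i\le2G,$$

where

$$G=\sum_{i\le d/2}\binom{n-d-1+i}{i}p^i(1-p)^{n-d}.$$

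The number $G$ is the probability that Bernoulli($p$) trials produce at most $d/2$ successes before the $(n-d)$-th failure. By the law of large numbers, $G\to0$ if $\kappa<2p/(1+p)$, and $G\to1$ if $\kappa>2p/(1+p)$. A union bound over the classes proves (c).

*Sharpness.* Draw the features as $(v,v^2,\dots,v^d)$ with $v$ uniform on $[0,1]$. Their convex hull is a cyclic polytope, for which the probability above is at least $G$. Adding sufficiently small Gaussian noise gives a density and preserves the faces with high probability. ∎

### A.8 Proof for Prop. 2.7

Let $U_t$ be the assumed minimizer. Comparison with the zero head shows that its risk is at most $C_0$. Let $V_y\subset\mathbb R^K$ be the open cone on which coordinate $y$ is strictly largest. On $V_y$, class $y$ has conditional probability at least $1/K$, so

$$\mathbb E\big[\mathbb 1_{V_y}(x)\,\ell(U_t(x),y)\big]\le KC_0 .$$

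Fix $v\in V_y$ and a closed ball in $V_y$ centered at $v$. By convexity, $\ell(U_t(v),y)$ is at most the uniform average of $\ell(U_t(\cdot),y)$ over this ball. The Gaussian density is bounded away from zero there, so $\sup_t\ell(U_t(v),y)<\infty$.

On a linearly separable training set, some affine $F$ satisfies $F(x_i)\in V_{y_i}$ for all $i$. The heads $U_t\circ F$ then have bounded training loss. Their log-odds $t\,(F^{(y_i)}(x_i)-F^{(j)}(x_i))$ diverge for $j\ne y_i$. The mixing argument of App. A.6 shows that the loss is unstable. ∎
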